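\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{tcolorbox}
\newtcolorbox{wbox}{colback=white}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{alg}[theorem]{Mechanism}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eff}{\mathrm{eff}}

\title{\Large\bf Approximate Core Allocations without Side Payments\\ for Multiple Partners Matching Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multiple partners matching game, players earn revenue from possibly repeated pairwise deals, subject to capacities.
Suppose that the underlying graph has no odd cycle shorter than $\ell$ and that every capacity is at least $\beta$.
Xiao, Lu and Fang \cite{XLF21} showed that every coalition can then be paid its value up to a relative loss of $\frac{1}{\ell\beta}$.
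Their allocation may move money between players who are not connected by any deals.
We ask what is possible when each connected component of the chosen deals must keep its own revenue.
We show that the optimal worst-case loss is $\Theta\big(\frac{1}{\ell+\beta\sqrt{\ell}}\big)$.
If the deals must also maximize the total revenue, it is $\Theta\big(\frac{1}{\ell+\beta}\big)$.
For $\beta=1$, both losses equal $\frac{2}{\ell+1}$.
The second rate is attained in polynomial time, and the first in time polynomial in the input size and in the ratio of the largest to the smallest edge weight.
The lower bounds apply to all allocations that respect the restrictions, whether or not they come from an LP-relaxation.

\medskip
\noindent\textbf{JEL Classification:} C71, C78, D85.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Imagine firms that trade in pairs, each able to handle a limited number of deals.
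Two partners can move money between them by adjusting the price of their deal, so money can travel along any chain of deals.
Firms that are not joined by such a chain have no comparable channel.
This paper measures how much stability is lost when deals are the only channel.

Let $G=(V,E)$ be a graph with positive integral vertex capacities $b$ and positive rational edge weights $w$, and let $\delta(v)$ be the set of edges at $v$.
We write $f(X)=\sum_{i\in X}f_i$ for a vector $f$ and a set $X$.
A \emph{fractional $b$-matching} is a vector $x\in\mathbb{R}^E_{\ge0}$ with $x(\delta(v))\le b_v$ for all $v$.
It \emph{saturates} $v$ if equality holds, and it is a \emph{$b$-matching} if it is integral.
A $b$-matching $m$ makes $m_e$ \emph{deals} on the edge $e$.
In the \emph{multiple partners matching game} on $G$, the players are the vertices, and the value $\gamma(S)$ of a coalition $S\subseteq V$ is the maximum weight of a $b$-matching in $G[S]$.
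An allocation $a\in\mathbb{R}^V_{\ge 0}$ is in the \emph{$\alpha$-approximate core} if $a(V)\le\gamma(V)$ and
\begin{equation}\label{eq:stable}
a(S)\ge\alpha\,\gamma(S)\qquad\text{for all } S\subseteq V.
\end{equation}
We call $1-\alpha$ the \emph{loss}.

For an odd integer $\ell\ge3$ and an integer $\beta\ge1$, let $\mathcal{G}(\ell,\beta)$ be the class of games with no odd cycle shorter than $\ell$ and no capacity below $\beta$.
Xiao, Lu and Fang \cite{XLF21}, extending Vazirani \cite{Vaz22}, achieve loss $\frac1{\ell\beta}$ on this class.
The two parameters multiply because the cost of rounding an odd cycle is shared by all its players.
After the rounding, however, these players need not be connected by deals.

The \emph{components} of a $b$-matching $m$ are the vertex sets of the connected components of $(V,\supp m)$, singletons included.
Let $w(K,m)$ be the total weight of the deals inside $K$.
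An \emph{outcome} is a $b$-matching $m$ together with an allocation $a\in\mathbb{R}^V_{\ge0}$ such that
\begin{equation}\label{eq:balance}
a(K)=w(K,m)\qquad\text{for every component $K$ of $m$}.
\end{equation}
This is what we mean by having no side payments.
Condition \eqref{eq:balance} holds exactly when $a$ arises from splitting the revenue of each deal between its two partners, where the share in a single deal may be any real number.
(To find the shares, work inwards from the leaves of a spanning forest.)
An outcome is \emph{$\alpha$-stable} if it satisfies \eqref{eq:stable}, in which case $a$ is in the $\alpha$-approximate core.
It is \emph{efficient} if $m$ has maximum weight.

Let $\theta^*(\ell,\beta)$ be the infimum of all $\theta$ such that every game in $\mathcal{G}(\ell,\beta)$ has a $(1-\theta)$-stable outcome.
Define $\theta^{\eff}(\ell,\beta)$ in the same way for efficient outcomes.
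Our question is whether long odd cycles and large capacities still reinforce each other in these two quantities.

\subsection{Our contributions}

We determine both quantities up to absolute constant factors, for all $\ell$ and $\beta$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Setting & Worst-case loss & Order for $\ell=\beta=t$ & Reference\\
\hline
Side payments allowed & $\Theta\big(1/(\ell\beta)\big)$ & $t^{-2}$ & \cite{XLF21}\\
No side payments & $\Theta\big(1/(\ell+\beta\sqrt\ell)\big)$ & $t^{-3/2}$ & Theorem \ref{thm:main}\\
No side payments, efficient & $\Theta\big(1/(\ell+\beta)\big)$ & $t^{-1}$ & Theorem \ref{thm:eff}\\
\hline
\end{tabular}
\end{center}
So efficiency, which costs nothing when side payments are allowed, turns the product of the two parameters into a sum when they are not.
Giving up a little revenue recovers part of the product, but not all of it.

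For efficient outcomes we give a polynomial mechanism with loss at most $\frac2{\ell+4\beta-3}$, in which all shares of all deals are nonnegative.
This bound is within a factor $3$ of $\theta^{\eff}(\ell,\beta)$, and it is exact for $\beta=1$.

Our main result is the rate in the middle row.
The mechanism behind it searches among half-integral $b$-matchings and adds to the revenue a small reward for connecting players.
At a local optimum, each half-integral cycle meets only $O(\sqrt\ell)$ components of the integral part.
One of these components then has $\Omega(\sqrt\ell)$ players of the cycle and can bear its rounding cost alone.
The running time is polynomial in the input size and in $w_{\max}/w_{\min}$, the ratio of the extreme edge weights.
A family of unit-weight games shows that the square root is necessary.

\subsection{Related work}

The core of a multiple partners matching game is non-empty on bipartite graphs and may be empty in general \cite{DIN99}; see \cite{BBJPY23} for a survey.
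The closest works to ours are \cite{Vaz22} and \cite{XLF21}, from which we take the rounding of odd cycles and the use of scaled dual solutions as payoffs.
For unit capacities, Vazirani points out that his allocation pays unmatched players.
He asks what happens if a player may receive transfers from only a limited number of others.
We restrict instead who may pay whom, and with multiple partners this makes the connectivity of the chosen deals part of the problem.

Bir\'o et al.\ \cite{BKPW18} study exact pairwise stability when revenue is split between partners and edges cannot be repeated.
Martinez, Garrido-Lucero and Grandi \cite{MGG25} use the approximate core to evaluate priced matchings in bipartite markets with unit capacities.
For unit capacities on general graphs, it is folklore that a greedy matching with equal splits is $\frac12$-stable.

Condition \eqref{eq:balance} is the component balance of Myerson \cite{Mye77} and of Jackson and Wolinsky \cite{JW96}.
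The latter showed that, for general network values, it can conflict with efficiency and stability; see \cite{JN05} for the connection with the core.
Our bounds quantify a conflict of this kind in $b$-matching games.
Searching with an auxiliary objective is known as non-oblivious local search \cite{KMSV98}, and certifying a solution by its optimality under slightly perturbed weights is the idea behind certified algorithms \cite{MM20}.

\section{Preliminaries}

\subsection{Covers and duality}

Both of our mechanisms certify stability by an approximate cover, as in \cite{Vaz22,XLF21}.

\begin{lemma}\label{lem:cover}
Let $p\in\mathbb{R}^V_{\ge0}$ satisfy $p_u+p_v\ge\alpha w_{uv}$ for all $uv\in E$. If $a_v\ge b_vp_v$ for all $v$, then \eqref{eq:stable} holds.
\end{lemma}
\begin{proof}
Every $b$-matching $m$ of $G[S]$ satisfies $\alpha\, w\cdot m\le\sum_{uv}m_{uv}(p_u+p_v)\le\sum_{v\in S}b_vp_v\le a(S)$.
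\end{proof}

A maximum $b$-matching can be found in polynomial time. Edmonds' description of the $b$-matching polytope and complementary slackness give the following statement; see \cite[Chapter 31]{Sch03}.

\begin{lemma}[Edmonds \cite{Edm65}]\label{lem:edmonds}
Let $m$ be a maximum $b$-matching. There are numbers $y_v\ge0$ for $v\in V$, and $z_B\ge0$ for the sets $B\subseteq V$ with $b(B)$ odd, such that:
\begin{enumerate}
\item[(i)] $y_u+y_v+\sum_{B\supseteq\{u,v\}}z_B\ge w_{uv}$ for all $uv\in E$, with equality if $m_{uv}>0$;
\item[(ii)] if $y_v>0$, then $m$ saturates $v$;
\item[(iii)] if $z_B>0$, then $m$ makes exactly $(b(B)-1)/2$ deals inside $B$.
\end{enumerate}
\end{lemma}

\subsection{Half-integral optimal solutions}

Call a fractional $b$-matching $x$ \emph{reduced} if $2x$ is integral and the non-integral edges form vertex-disjoint odd cycles of saturated vertices.
We call these the \emph{cycles of $x$}.
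We need the following standard extension of half-integrality, where $t^+=\max\{t,0\}$.

\begin{lemma}\label{lem:reduced}
Let $g(x)=w\cdot x-\sum_f\nu_f(m_f-x_f)^+$, with integers $m_f$ and rationals $\nu_f\ge0$.
A reduced maximizer of $g$ over all fractional $b$-matchings exists and can be computed in polynomial time.
\end{lemma}
\begin{proof}
Find a maximizer $x^\circ$ by linear programming.
On the polytope of fractional $b$-matchings with $\lfloor x^\circ\rfloor\le x\le\lceil x^\circ\rceil$, the function $g$ is affine, so we can find an optimal vertex $x$ of this polytope.
Let $E'$ be its set of non-integral edges, and let $W$ be the set of saturated vertices that meet $E'$.
The $W\times E'$ incidence matrix has independent columns, so $|E'|\le|W|$.
Each vertex of $W$ meets at least two edges of $E'$.
Hence $E'$ is a union of disjoint cycles on $W$, and they are odd by independence.
The fractional parts of consecutive edges add up to $1$, so they all equal $\frac12$.
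\end{proof}

\section{A mechanism for efficient outcomes}

Once the $b$-matching is fixed, good shares can be found by linear programming.

\begin{wbox}
\begin{alg}\label{alg:eff}{\bf (Efficient Outcome Mechanism)}
\begin{enumerate}
\item Compute a maximum $b$-matching $m$.
\item Maximize $\alpha\le1$ over $p\ge0$ and shares $s\ge0$, subject to
\begin{gather*}
s_{u,e}+s_{v,e}=w_e\quad\text{and}\quad p_u+p_v\ge\alpha w_e\qquad(e=uv\in E),\\
b_vp_v\le a_v:=\textstyle\sum_{e\in\delta(v)}m_es_{v,e}\qquad(v\in V).
\end{gather*}
\end{enumerate}
Output $(m,a)$.
\end{alg}
\end{wbox}

\begin{lemma}\label{lem:eff}
On $\mathcal{G}(\ell,\beta)$, Mechanism \ref{alg:eff} returns in polynomial time an efficient $(1-\theta)$-stable outcome, where $\theta=\frac2{\ell+4\beta-3}$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:cover}, it suffices to exhibit a feasible solution with $\alpha=1-\theta$.
Let $k=(\ell-1)/2$, so that $\theta=1/(2\beta+k-1)$. Define $t_0,\dots,t_k\in[0,1]$ by
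\[
t_{2i}=(\beta-1+i)\theta,\qquad t_{2i+1}=1-(\beta+i)\theta .
\]
The sums $t_j+t_{j+1}$ are alternately $1-\theta$ and $1$, starting with $t_0+t_1=1-\theta$. Moreover, $2t_k\in\{1-\theta,1\}$.

Take $y,z$ from Lemma \ref{lem:edmonds} and a set $B$ with $z_B>0$.
By (iii), one vertex $r_B\in B$ makes $b_{r_B}-1$ deals inside $B$, and every other $v\in B$ makes $b_v$.
Put $j(v)=\min\{k,\operatorname{dist}_G(r_B,v)\}$ and $t^B_v=t_{j(v)}$.
An edge with both ends at distance $j<k$ from $r_B$ would give an odd cycle shorter than $\ell$.
So every edge $uv$ has $|j(u)-j(v)|=1$ or $j(u)=j(v)=k$, and therefore
\[
1-\theta\le t^B_u+t^B_v\le1 .
\]
On edges at $r_B$ this sum is $1-\theta$.

On an edge $uv\in\supp m$, give $v$ the share
\[
y_v+\sum_{B\supseteq\{u,v\}}z_B\big(t^B_v+\theta\,[v=r_B]\big),
\]
where $[\cdot]$ is the indicator, and treat $u$ likewise.
By (i), the two shares add up to at most $w_{uv}$. Give any remainder to either end, and split unused edges arbitrarily.
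Since $b_{r_B}\ge\beta$, we have $(b_{r_B}-1)(t_0+\theta)\ge b_{r_B}t_0$.
Together with (ii), this gives $a_v\ge b_vp_v$ for $p_v=y_v+\sum_{B\ni v}z_Bt^B_v$.
Finally, (i) gives $p_u+p_v\ge(1-\theta)w_{uv}$ on every edge.
\end{proof}

Our examples imitate a player of capacity one by players of large capacity.
A \emph{$q$-unit} consists of a \emph{head} of capacity $q+1$ joined to a \emph{leaf} of capacity $q$.
All other edges of a unit are attached to its head.

\begin{example}\label{ex:eff}
Let $\ell=2s+5\ge7$. Take $\beta$-units $R$ and $A_j,A'_j,B_j,B'_j$ for $1\le j\le\beta$, and a path $h_1\cdots h_{2s}$ of vertices of capacity $\beta$.
For each $j$, add the paths $RA_jA'_jh_1$ and $RB_jB'_jh_{2s}$.
Let $m$ make $\beta$ deals on each leaf edge and on each $h_{2i-1}h_{2i}$, and one deal on each $A_jA'_j$ and each $B_jB'_j$.
The edges of $\supp m$ have weight $1+\epsilon$, where $\epsilon>0$, and all other edges have weight $1$.
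\end{example}

\begin{theorem}\label{thm:eff}
For all odd $\ell\ge3$ and all $\beta\ge1$,
\[
\frac2{\ell+12\beta+1}\le\theta^{\eff}(\ell,\beta)\le\frac2{\ell+4\beta-3}.
\]
Moreover, $\theta^*(\ell,1)=\theta^{\eff}(\ell,1)=\frac2{\ell+1}$.
\end{theorem}
\begin{proof}
The upper bounds follow from Lemma \ref{lem:eff}.

For $\ell\ge7$, consider Example \ref{ex:eff}.
Without its leaves, the graph maps homomorphically to the $\ell$-cycle, so the game is in $\mathcal{G}(\ell,\beta)$.
The $b$-matching $m$ makes $(b(V)-1)/2$ deals, which is the largest possible number, and no other $b$-matching inside $\supp m$ makes as many.
Hence $m$ is the only maximum $b$-matching.
As $R$ is a component of $m$, every efficient outcome has $a(R)=(1+\epsilon)\beta$.

Consider the coalitions $R\cup A_j$ and $R\cup B_j$ for all $j$, the coalitions $\{h_1\}\cup\bigcup_jA'_j$ and $\{h_{2s}\}\cup\bigcup_jB'_j$, and the pairs $\{h_{2i},h_{2i+1}\}$.
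Each of them can saturate all its members, so their values add up to at least
\[
Z=2\beta(2\beta+1)+2\beta(\beta+1)+(s-1)\beta=\beta(6\beta+3+s).
\]
They cover $R$ exactly $2\beta$ times and every other player once.
Their payoffs thus add up to $a(V)+(2\beta-1)a(R)=(1+\epsilon)(Z-\beta)$.
Letting $\epsilon\to0$ gives $\theta^{\eff}\ge\beta/Z=2/(\ell+12\beta+1)$.

For $\ell\in\{3,5\}$, use the example of \cite{XLF21}: the $\ell$-cycle with unit weights and a common odd capacity $\beta'\in\{\beta,\beta+1\}$.
Adding \eqref{eq:stable} over its edges shows that the loss is at least $1/(\ell\beta')\ge2/(\ell+12\beta+1)$.

Finally, take the cycle of length $\ell=2k+1$ with unit weights and unit capacities.
In any outcome, some player $r$ is unmatched and has $a_r=0$.
There are $k+1$ edges that cover $r$ twice and everyone else once.
Hence $\alpha(k+1)\le a(V)\le k$, which gives $\theta^*(\ell,1)\ge\frac{2}{\ell+1}$.
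\end{proof}

\section{A mechanism that trades revenue for connectivity}\label{sec:upper}

We now achieve loss $12/(\beta\sqrt\ell)$. Lemma \ref{lem:eff} already does so if $\beta=1$ or $\ell<256$. We therefore assume $\beta\ge2$ and $\ell\ge256$, and set
\[
\eta=\frac1{2\lceil\sqrt\ell\rceil},\qquad\zeta=\frac{\eta\, w_{\min}}2 .
\]

\subsection{Rewarding connectivity}

For a $b$-matching $m$, define
\[
\omega_v(m)=\frac1{b_v}\sum_{f\in\delta(v)}w_fm_f,\qquad
\kappa_{uv}(m)=\min\{\omega_u(m),\omega_v(m)\},\qquad
\Phi(m)=\max_T\sum_{e\in T}\kappa_e(m),
\]
where $T$ ranges over the forests in $\supp m$.
The function $\Phi$ is nondecreasing, and it is computed by the greedy algorithm.
An optimal forest spans every component of $m$.
Rooting its trees and charging each edge to its child end shows that $0\le\Phi(m)\le|V|w_{\max}$.
The next lemma says that the reward lost by cancelling deals has a linear bound which is small in every component.

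\begin{lemma}\label{lem:linear}
Given a $b$-matching $m$, one can compute in polynomial time numbers $c_f\ge0$, vanishing outside $\supp m$, such that:
\begin{enumerate}
\item[(i)] $\Phi(m')\ge\Phi(m)-\sum_fc_f(m_f-m'_f)^+$ for every $b$-matching $m'$;
\item[(ii)] $\sum_{f\subseteq K}c_fm_f\le 6\,w(K,m)/\beta$ for every component $K$ of $m$;
\item[(iii)] $c_f\le\kappa_f(m)+2w_f$ for every edge $f$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $T$ be an optimal forest, and write $\omega,\kappa$ for $\omega(m),\kappa(m)$.
Vertices without deals play no role, so we ignore them.
Put $\rho_v=\kappa(T\cap\delta(v))/(b_v\omega_v)$.
At most $b_v$ edges of $T$ meet $v$, so $\rho_v\le1$.
For $f=uv\in\supp m$, set
\[
c_f=[f\in T]\,\frac{\kappa_f}{m_f}+w_f(\rho_u+\rho_v).
\]
Then (iii) is clear. If $T_K$ is the tree of $T$ on $K$, then
\[
\sum_{f\subseteq K}c_fm_f=\kappa(T_K)+\sum_{v\in K}\rho_vb_v\omega_v=3\kappa(T_K)\le3\,\omega(K)\le\frac{6\,w(K,m)}\beta,
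\]
which is (ii).

For (i), we may assume $m'\le m$ by monotonicity.
Let
\[
\epsilon_v=1-\frac{\omega_v(m')}{\omega_v}=\frac1{b_v\omega_v}\sum_{f\in\delta(v)}w_f(m_f-m'_f).
\]
Then $\kappa_{uv}(m')\ge(1-\epsilon_u-\epsilon_v)\kappa_{uv}$ for $uv\in T$.
Using the forest $T\cap\supp m'$, we obtain
\[
\Phi(m)-\Phi(m')\le\kappa(T\setminus\supp m')+\sum_v\epsilon_v\,\kappa(T\cap\delta(v))\le\sum_fc_f(m_f-m'_f).\qedhere
\]
\end{proof}

\subsection{Modifying the half-integral $b$-matching}

For a half-integral fractional $b$-matching $x$, define the potential
\[
F(x)=w\cdot x+\eta\,\Phi(\lfloor x\rfloor).
\]
Let $m=\lfloor x\rfloor$, take $c$ from Lemma \ref{lem:linear}, and put
\[
g_x(x')=w\cdot x'-2\eta\sum_fc_f(m_f-x'_f)^+ .
\]
Note that $g_x(x)=w\cdot x$. Let $R(x)$ be a reduced maximizer of $g_x$, given by Lemma \ref{lem:reduced}.
Every half-integral $x'$ satisfies $(m_f-\lfloor x'_f\rfloor)^+\le2(m_f-x'_f)^+$.
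So Lemma \ref{lem:linear}(i) gives
\begin{equation}\label{eq:improve}
F(R(x))-F(x)\ge\max g_x-w\cdot x\ge0 .
\end{equation}

Now let $x$ be reduced, let $C$ be a cycle of $x$, and let $v\in C$.
Denote by $M_v$ the perfect matching of the path $C-v$.
We use two kinds of \emph{roundings} of $C$.
\begin{enumerate}
\item[\textendash] The vector $x^v$ rounds $x$ up on $M_v$ and down on the other edges of $C$. This frees one unit of capacity at $v$ and changes no other load.
\item[\textendash] For $f\in\delta(v)\cap\supp m$, the vector $x^{v,f}$ rounds $x$ down on $M_v$ and up on the other edges of $C$, and then cancels one deal on $f$. The cancellation removes the overload at $v$.
\end{enumerate}
Both are half-integral fractional $b$-matchings, and
\begin{equation}\label{eq:two}
w\cdot x^v+w\cdot x^{v,f}=2\,w\cdot x-w_f .
\end{equation}
Let $\mathcal{N}(x)$ consist of $x$ and all its roundings.
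Call a reduced $x$ \emph{terminal} if $F(R(x'))\le F(x)+\zeta$ for all $x'\in\mathcal{N}(x)$.
By \eqref{eq:improve}, a terminal $x$ satisfies
\begin{equation}\label{eq:terminal}
\max g_x\le w\cdot x+\zeta,\qquad F(x')\le F(x)+\zeta\quad\text{for all }x'\in\mathcal{N}(x).
\end{equation}

\begin{lemma}\label{lem:cycle}
If $x$ is terminal, then each cycle of $x$ meets at most $5\sqrt\ell$ components of $m=\lfloor x\rfloor$.
\end{lemma}
\begin{proof}
Let the cycle $C$ meet $h+1$ components.
Choose a set $E^*$ of $h$ edges of $C$ that join these components into a tree.
Then $E^*$ is disjoint from $\supp m$, and its union with any forest in $\supp m$ is a forest.

Let $v$ minimize $\omega_v(m)$ on $C$, and write $\lambda=\omega_v(m)$.
The vertex $v$ makes exactly $b_v-1\ge b_v/2$ deals in $m$.
Hence $\lambda\ge w_{\min}/2$, so that $\zeta\le\eta\lambda$.
For the same reason, a lightest edge $f\in\delta(v)\cap\supp m$ has $w_f\le2\lambda$.
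By Lemma \ref{lem:linear}(iii), $c_f\le5\lambda$.

Adding $E^*\cap M_v$ to an optimal forest for $m$ gives
\[
\Phi(\lfloor x^v\rfloor)\ge\Phi(m)+\lambda\,|E^*\cap M_v| .
\]
Cancelling one deal of $m$ on $f$ lowers $\Phi$ by at most $c_f$, and it changes $\omega$ only at the two ends of $f$.
At most four edges of $C$ meet these ends.
Adding the remaining edges of $E^*\setminus M_v$ to an optimal forest after the cancellation gives
\[
\Phi(\lfloor x^{v,f}\rfloor)\ge\Phi(m)-5\lambda+\lambda\,(|E^*\setminus M_v|-4).
\]
We add the two bounds and use \eqref{eq:two} and \eqref{eq:terminal}:
\[
2\eta\lambda\ge2\zeta\ge F(x^v)+F(x^{v,f})-2F(x)\ge-2\lambda+\eta\lambda(h-9).
\]
Thus $h+1\le2/\eta+12\le4\sqrt\ell+16\le5\sqrt\ell$.
\end{proof}

\subsection{Constructing the outcome from a dual solution}

With $m=\lfloor x\rfloor$, the dual of the linear program for $\max g_x$ is
\begin{equation}\label{eq:dual}
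\begin{aligned}
\text{minimize}\quad&\sum_vb_v\pi_v-\sum_fm_f\sigma_f\\
\text{subject to}\quad&\pi_u+\pi_v\ge w_f+\sigma_f,\quad0\le\sigma_f\le2\eta c_f&&(f=uv\in E),\\
&\pi_v\ge0&&(v\in V).
\end{aligned}
\end{equation}
Put $\mu=5/(\beta\sqrt\ell)$, and note that $\mu<1$.

\begin{wbox}
\begin{alg}\label{alg:main}{\bf (Connectivity Mechanism)}
\begin{enumerate}
\item Compute a reduced fractional $b$-matching $x$ of maximum weight.
\item While some $x'\in\mathcal{N}(x)$ has $F(R(x'))>F(x)+\zeta$, replace $x$ by $R(x')$.
\item Let $m=\lfloor x\rfloor$, and compute an optimal solution $(\pi,\sigma)$ of \eqref{eq:dual}.
\item For each cycle $C$ of $x$, choose a component $K_C$ of $m$ with the most vertices of $C$, and a vertex $r_C\in C\cap K_C$ with the smallest $\pi$-value. Round $C$ as in $x^{r_C}$. Let $m^*$ be the resulting $b$-matching.
\item Pay each $v$ the amount $b_vp_v$, where
\[
p_v=\frac{\big((1-\mu)\pi_v-2\zeta/\beta\big)^+}{1+12\eta/\beta}.
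\]
Distribute the remaining revenue of each component of $m^*$ inside that component.
\end{enumerate}
Output $m^*$ and the payoffs $a$.
\end{alg}
\end{wbox}

In Step 5, the irrational number $\mu$ may be replaced by any rational number between $(2/\eta+12)/(\ell\beta)$ and $\mu$. The proof of Lemma \ref{lem:cycle} shows that the argument below is unaffected.

\begin{lemma}\label{lem:main}
For $\beta\ge2$ and $\ell\ge256$, Mechanism \ref{alg:main} returns a $\big(1-\frac{12}{\beta\sqrt\ell}\big)$-stable outcome on $\mathcal{G}(\ell,\beta)$.
Its running time is polynomial in the input size and $w_{\max}/w_{\min}$.
\end{lemma}
\begin{proof}
Let $L$ be the maximum weight of a fractional $b$-matching.
The potential starts at $L$ or above and never exceeds $L+\eta|V|w_{\max}$.
So Step 2 makes at most $2|V|w_{\max}/w_{\min}$ replacements, each found in polynomial time, and it ends with a terminal $x$.

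By \eqref{eq:terminal} and LP duality, the optimum of \eqref{eq:dual} exceeds $w\cdot x$ by at most $\zeta$. That is,
\begin{equation}\label{eq:gap}
\sum_v\pi_v\big(b_v-x(\delta(v))\big)+\sum_{f=uv}x_f(\pi_u+\pi_v-w_f-\sigma_f)+\sum_f\sigma_f(x_f-m_f)\le\zeta,
\end{equation}
and all the terms on the left are nonnegative.

Let $K$ be a component of $m^*$, and write $P=\sum_{v\in K}b_v\pi_v$. No deal of $m^*$ leaves $K$, so
\[
P-w(K,m^*)=\sum_{v\in K}\pi_v\big(b_v-m^*(\delta(v))\big)+\sum_{f=uv\subseteq K}m^*_f(\pi_u+\pi_v-w_f).
\]
The load $m^*(\delta(v))$ equals $x(\delta(v))$, except that it is smaller by one at each $r_C$.
Also $m^*_f\le2x_f$ and $m^*_f-m_f\le2(x_f-m_f)$.
Hence \eqref{eq:gap} yields
\begin{equation}\label{eq:budget}
P-w(K,m^*)\le\sum_{C:\,r_C\in K}\pi_{r_C}+\sum_{f\subseteq K}m_f\sigma_f+2\zeta .
\end{equation}

Since $m^*\ge m$, the set $K$ is a union of components of $m$.
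By Lemma \ref{lem:linear}(ii), the second sum in \eqref{eq:budget} is at most $(12\eta/\beta)\,w(K,m^*)$.
By Lemma \ref{lem:cycle}, each set $C\cap K_C$ has at least $\sqrt\ell/5$ vertices.
The choice of $r_C$ then gives $\pi_{r_C}\le\mu\sum_{v\in C\cap K_C}b_v\pi_v$.
The cycles are disjoint, and $K_C\subseteq K$ whenever $r_C\in K$.
So the first sum in \eqref{eq:budget} is at most $\mu P$, and we obtain
\[
(1-\mu)P-2\zeta\le(1+12\eta/\beta)\,w(K,m^*).
\]
If $p_v>0$ for some $v\in K$, the deduction at this vertex alone is $b_v\cdot2\zeta/\beta\ge2\zeta$, and so $\sum_{v\in K}b_vp_v\le w(K,m^*)$.
If $p$ vanishes on $K$, the same inequality is trivial.
Thus Step 5 is feasible and produces an outcome.

Finally, every edge $uv$ satisfies $\pi_u+\pi_v\ge w_{uv}$ and $4\zeta\le2\eta w_{uv}$. Hence
\[
\frac{p_u+p_v}{w_{uv}}\ge\frac{1-\mu-2\eta/\beta}{1+12\eta/\beta}\ge1-\mu-\frac{14\eta}\beta\ge1-\frac{12}{\beta\sqrt\ell},
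\]
and Lemma \ref{lem:cover} applies.
\end{proof}

\section{A tight example}

The following game is a ring of about $\sqrt\ell$ long players, called hubs.
Stability prevents any two hubs from sharing a component.
It also forces the marginal prices at consecutive hubs to be nearly opposite, so on an odd ring they are all close to zero.
No component can then absorb an unused unit of capacity.

\begin{example}\label{ex:ring}
Let $n\ge17$ be odd and let $q\ge n$.
For each $i\in\mathbb{Z}_n$, the \emph{hub} $H_i$ is a path $v_{i,0}\cdots v_{i,2n}$ with capacities $q,2q,\dots,2q,q+n$.
Consecutive hubs are joined by $n$ parallel \emph{links} $v_{i,2n}\,U\,U'\,v_{i+1,0}$.
Each link has its own two $q$-units $U$ and $U'$, which we call \emph{mates}.
All edge weights are $1$.
\end{example}

Without its leaves, this graph maps homomorphically to the odd cycle of length $n(2n+3)$.
The preimages of the vertices of this cycle, called \emph{layers}, are the single hub vertices and the sets of $n$ corresponding heads of parallel links.
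In particular, the game is in $\mathcal{G}(n(2n+3),q)$.
A hub has total capacity $4nq+n\le5nq$, and a unit has total capacity $2q+1\le3q$.
The total $b(V)=8n^2q+3n^2\le9n^2q$ is odd.

Let $\mathcal{U}_i$ be the set of the $2n$ units adjacent to $H_i$. We identify a set of units with their union.
We will use the following fact.
\begin{equation}\label{eq:hub}
\text{For }S\subseteq\mathcal{U}_i,\text{ some $b$-matching of }G[H_i\cup S]\text{ leaves exactly }\big||S|-n\big|\text{ units of capacity unused.}
\end{equation}
To see this, make $q$ deals on each leaf edge, and let $\min\{|S|,n\}$ heads make one deal each with the hub.
If $t$ of these deals are at $v_{i,0}$, put $q-t$ and $q+t$ deals alternately along the hub.

\begin{lemma}\label{lem:ring}
The game in Example \ref{ex:ring} has no $(1-\theta)$-stable outcome for $\theta=\frac1{220nq}$.
\end{lemma}
\begin{proof}
Suppose that $(m,a)$ is such an outcome.
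Let $d(X)$ be the capacity that $m$ leaves unused in $X$. Put $D=d(V)$ and $\Delta=17nq\theta=\frac{17}{220}$.

\medskip\noindent\emph{Step 1: the shape of $m$.}
Going around the ring, attach alternately $\frac{n-1}2$ and $\frac{n+1}2$ links to both their hubs, and match the mates in all other links.
Start and end with $\frac{n-1}2$.
One hub receives $n-1$ deals and the others receive $n$, so the construction for \eqref{eq:hub} shows that $\gamma(V)=(b(V)-1)/2$.
Stability of $V$ now gives $D\le1+\theta\,b(V)\le1+\frac{9n}{220}\le\frac n{10}$.

Let $\bar x$ equal $q$ on leaf edges, $\frac12$ on link edges, and alternately $q-\frac n2$ and $q+\frac n2$ along each hub.
It saturates every vertex.
Let $Y_t$ be the sum of $m-\bar x$ over the edges between layers $t$ and $t+1$.
Then $Y_{t-1}+Y_t$ is the unused capacity of the leaves attached to layer $t$ minus the unused capacity of layer $t$.
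Hence $\sum_t|Y_{t-1}+Y_t|\le D$.
The number of layers is odd, so taking an alternating sum gives $|Y_t|\le D/2$ for all $t$.
It follows that every hub edge carries at least $q-\frac n2-\frac D2>0$ deals.
Every leaf edge carries at least $q-D>0$ deals.
So each hub and each unit lies within one component of $m$.

If both units of a link are saturated, its three edges carry $(1,0,1)$ or $(0,1,0)$ deals.
We call the link \emph{attached} in the first case and \emph{detached} in the second.
If its units have unused capacity $t\ge1$, each of its three edges carries at most $1+t\le2t$ deals.
Between two consecutive hubs, the first edges of the links carry at least $\frac{n-D}2$ deals in total, and so do the middle edges.
Since $\frac{n-D}2-2D\ge\frac n4$, at least $\frac n4$ of these links are attached and at least $\frac n4$ are detached.

\medskip\noindent\emph{Step 2: no component contains two hubs.}
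A component $K$ with $j\ge1$ hubs has at most $4nj$ units, so $\theta\,b(K)\le j\Delta$.
At least $j-1$ links in $K$ carry deals on all three edges.
Both leaves of such a link are unsaturated.
We can cancel a deal on its middle edge and add one on each of its leaf edges.
Thus $\gamma(K)\ge a(K)+j-1$.
Stability of $K$ gives $j-1\le\theta\gamma(K)\le j\Delta/2$, which forces $j=1$.

\medskip\noindent\emph{Step 3: a price at each hub.}
Define the additive set function $\xi(X)=(1-\theta)b(X)-2a(X)$.
By stability, $\xi(X)\le t$ whenever some $b$-matching of $G[X]$ leaves $t$ units of capacity unused.
By \eqref{eq:balance}, every component $K$ has $\xi(K)=d(K)-\theta\,b(K)$.
In particular, mates $U,U'$ satisfy
\begin{equation}\label{eq:mates}
\xi(U)+\xi(U')\le0\quad\text{always},\qquad \xi(U)+\xi(U')\ge-6q\theta\quad\text{if their link is detached}.
\end{equation}
Let $\tau_i$ be the point of $[-1,1]$ nearest to the $n$-th largest value of $\xi(U)$ over $U\in\mathcal{U}_i$. We claim that
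\begin{equation}\label{eq:price}
\xi(H_i)+n\tau_i+\sum_{U\in\mathcal{U}_i}(\xi(U)-\tau_i)^+\le0 .
\end{equation}
If that value lies in $[-1,1]$, let $S$ consist of $n$ units with the largest values.
Otherwise let $S=\{U\in\mathcal{U}_i:\xi(U)>\tau_i\}$.
In every case $\tau_i(|S|-n)=\big||S|-n\big|$.
The left side of \eqref{eq:price} therefore equals $\xi(H_i\cup S)-\big||S|-n\big|$, which is at most $0$ by \eqref{eq:hub}.

Let $K_i$ be the component containing $H_i$.
Let $S_i$ be the set of units of $\mathcal{U}_i$ that lie in $K_i$ while their mates do not.
By Step 2, $K_i$ consists of $H_i$, $S_i$ and some pairs of mates.
So \eqref{eq:mates} gives
\[
d(K_i)-\Delta\le\xi(K_i)\le\xi(H_i)+\xi(S_i).
\]
The graph $G[K_i]$ is bipartite, and the total capacities of its two sides differ by $\big||S_i|-n\big|$.
Hence $\tau_i(|S_i|-n)\le|\tau_i|\,d(K_i)$.
Eliminating $\xi(H_i)$ by \eqref{eq:price}, we get
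\begin{equation}\label{eq:key}
(1-|\tau_i|)\,d(K_i)+\sum_{U\in S_i}(\tau_i-\xi(U))^++\sum_{U\in\mathcal{U}_i\setminus S_i}(\xi(U)-\tau_i)^+\le\Delta .
\end{equation}
All terms on the left are nonnegative.

\medskip\noindent\emph{Step 4: going around the ring.}
An attached link between $H_i$ and $H_{i+1}$ has $U\in S_i$ and $U'\in S_{i+1}$. By \eqref{eq:mates},
\[
\tau_i+\tau_{i+1}\le(\tau_i-\xi(U))+(\tau_{i+1}-\xi(U')).
\]
A detached link has $U\notin S_i$ and $U'\notin S_{i+1}$, and
\[
-\tau_i-\tau_{i+1}\le6q\theta+(\xi(U)-\tau_i)+(\xi(U')-\tau_{i+1}).
\]
Average each inequality over the links of its kind, of which there are at least $n/4$, and apply \eqref{eq:key}.
This gives $|\tau_i+\tau_{i+1}|\le6q\theta+8\Delta/n$.
Since $n$ is odd, an alternating sum around the ring yields
\[
|\tau_i|\le3nq\theta+4\Delta=\tfrac{71}{220}<\tfrac13\qquad\text{for all }i .
\]

Now \eqref{eq:key} forces $d(K_i)=0$, so $b(K_i)$ is even.
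A component without a hub is either a pair of mates, whose total capacity is even, or a single unit $U$.
In the latter case $U\in\mathcal{U}_i\setminus S_i$ for some $i$, and $d(U)\ge1$.
Then $\xi(U)-\tau_i\ge1-3q\theta-\frac13>\Delta$, contrary to \eqref{eq:key}.
So every component has even total capacity. This is impossible, because $b(V)$ is odd.
\end{proof}

\begin{theorem}\label{thm:main}
For all odd $\ell\ge3$ and all $\beta\ge1$,
\[
\frac1{22000\,(\ell+\beta\sqrt\ell)}\le\theta^*(\ell,\beta)\le\frac{14}{\ell+\beta\sqrt\ell}.
\]
The lower bound holds already for unit weights.
An outcome meeting the upper bound can be computed in time polynomial in the input size and $w_{\max}/w_{\min}$.
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:eff} and \ref{lem:main}, one of our two mechanisms has loss at most
\[
\min\Big\{\frac2\ell,\frac{12}{\beta\sqrt\ell}\Big\}\le\frac{14}{\ell+\beta\sqrt\ell}.
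\]
For the lower bound, let $n$ be the least odd integer with $n\ge\max\{17,\sqrt\ell\}$, and let $q=\max\{\beta,n\}$.
Example \ref{ex:ring} then lies in $\mathcal{G}(\ell,\beta)$.
Since $n\le10\sqrt\ell$, we have $nq\le100(\ell+\beta\sqrt\ell)$, and Lemma \ref{lem:ring} gives the bound.
\end{proof}

\section{Concluding remarks}

Without side payments, the choice of deals matters for stability beyond the revenue it produces, because the deals also determine who can share a loss.
The square root comes from balancing two costs.
Rewarding connectivity at rate $\eta$ costs each component a fraction $O(\eta/\beta)$ of its revenue.
In return, the rounding cost of an odd cycle is shared by $\Omega(\eta\ell)$ players.
Example \ref{ex:ring} shows that, for $\beta\ge\sqrt\ell$, no method does better in order of magnitude.

We have not optimized the constants, and two further points remain open.
First, we do not know whether the bound of Theorem \ref{thm:main} can be attained in polynomial time for arbitrary weights.
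Second, one may require both shares of every deal to be nonnegative.
Theorem \ref{thm:eff} and the lower bound of Theorem \ref{thm:main} remain valid under this requirement, but we have not proved that the upper bound of Theorem \ref{thm:main} does.

\end{document}
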